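\documentclass[final,1p,times,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cstar}{c_*}

\begin{document}

\begin{frontmatter}

\title{The Sub-Gamma Pole as a Temperature Shift: Exact Gaussian Comparison of Free
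Energies and Maxima for Spectrally Positive Infinitely Divisible Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sub-gamma envelope $\log\E e^{t\xi}\le vt^2/\{2(1-ct)\}$ compares two annealed free
energies: that of $\xi$ at temperature $1/t$, and that of a Gaussian variable of variance
$v$ at temperature $1/t-c$. For centered infinitely divisible laws with finite variance and
no negative jumps, we prove that it is equivalent to the same comparison between
\emph{quenched} free energies, over all finite systems whose energies are affine in
independent copies of $\xi$ with coefficients in $[0,1]$. There is no error term, and
neither constant changes. Likewise, $(v,c)$ is a sub-gamma pair exactly when the expected
maximum over every finite $T\subset[0,1]^n$ is at most $\sqrt v\,w(T)+c\log|T|$, where
$w(T)$ is the Gaussian width. If $\xi$ has an exponential moment, this bound, optimised over
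the variance--pole frontier, is asymptotically attained at every ratio of width to entropy,
even when the scalar Bernstein bound misses the Chernoff bound. For infinitely divisible
vectors of finite variance whose jumps have oscillation at most $b$, comparisons with the
matching Gaussian vector hold in both directions, with temperature shifts $b/3$ and $b$, the
first of which is optimal. Sums of bounded independent vectors satisfy them with larger
shifts. As an application, the critical point of a directed polymer in a Poisson environment
is bounded in terms of the Gaussian one.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\xi$ be centered, with $K(t)=\log\E e^{t\xi}$. A pair $(v,c)$ is \emph{feasible} for
$\xi$ if
\begin{equation}\label{eq:sg}
  K(t)\le\frac{vt^2}{2(1-ct)},\qquad 0\le t<1/c .
\end{equation}
For infinitely divisible laws, Chen and Wang \cite{ChenWang2026} computed the least feasible
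pole $\cstar(v)$ for each proxy $v$, following the variance-exact results of
\cite{Chen2026,ChenWangDir}. They proposed the whole frontier $v\mapsto\cstar(v)$ as the
proper summary of concentration, and tested it against the Chernoff bound for $\xi$. The
optimised Bernstein deviation equals the Chernoff deviation for some laws. For the
exponential law there is a gap of up to thirteen percent.

That test leaves the role of the frontier unclear. For one variable, $K$ is always at least
as good as its envelopes, and the shape of \eqref{eq:sg} looks like an algebraic
convenience. Envelopes are, however, mostly applied to many correlated sums at once. The
union bound \cite[Corollary~2.6]{BLM2013} then keeps the constants $(v,c)$ and ignores the
correlations. Generic chaining \cite{Talagrand2021} sees the correlations and loses the
constants. We show that, in the absence of negative jumps, both can be kept, and that the
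frontier is the exact solution of the resulting problem.

The starting point is to write \eqref{eq:sg} with $1/t=\eta+c$ and a standard normal
variable $g$:
\[
  (\eta+c)\log\E e^{\xi/(\eta+c)}\;\le\;\eta\log\E e^{\sqrt v\,g/\eta}.
\]
This compares annealed free energies at two temperatures which differ by the pole. Now let
$X_j=\sum_ia_{ij}\xi_i$ and $G_j=\sqrt v\sum_ia_{ij}g_i$, with independent copies $\xi_i$,
$g_i$ and arbitrary coefficients $a_{ij}\in[0,1]$. Our main theorem says that the
expectations can be moved outside the logarithms: for every probability vector $\pi$,
\begin{equation}\label{eq:quenchedintro}
  (\eta+c)\,\E\log\sum_j\pi_je^{X_j/(\eta+c)}\;\le\;\eta\,\E\log\sum_j\pi_je^{G_j/\eta}.
\end{equation}

\subsection*{Method}

We interpolate between a L\'evy process and a Brownian motion, as in the theory of diluted
spin glasses \cite{GuerraToninelli2004,DMS2017}. At a fixed temperature such an
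interpolation leaves a third-order remainder. We instead average over the Gaussian part
first, and then raise the temperature by an explicit change of variables. Averaged Gaussian
Gibbs weights are log-concave in the external field by Pr\'ekopa's theorem
\cite{Prekopa1973}, a fact familiar from discrete choice theory \cite{CaplinNalebuff1991}.
The change of variables turns out to preserve this property, so that the effect of a jump on
each weight is bounded by a scalar exponential. This brings in $K$. The discrete Picone
inequality then shows that the change of temperature pays for the jumps under exactly the
hypothesis \eqref{eq:sg}.

\subsection*{Results}

In (i)--(iv), $\xi$ is centered and infinitely divisible, with variance $V\in(0,\infty)$ and
no negative jumps, and $v,c>0$. For finite nonempty $T\subset[0,1]^n$ write
\[
  w_\xi(T)=\E\max_{\omega\in T}\sum_i\omega_i\xi_i,\qquad
  w(T)=\E\max_{\omega\in T}\sum_i\omega_ig_i .
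\]

\begin{enumerate}
\item[(i)] \emph{Annealed and quenched comparison are equivalent}
(Theorem~\ref{thm:main}). Fix $\eta\ge0$. Inequality \eqref{eq:quenchedintro}, with
deterministic offsets allowed in the energies, holds for all finite systems if and only if
the inequality in \eqref{eq:sg} holds for $0\le t<1/(\eta+c)$. The same is true of a
comparison of exponential moments.

\item[(ii)] \emph{Bernstein's inequality with the exact Gaussian term}
(Theorem~\ref{thm:max}). The pair $(v,c)$ is feasible if and only if
\[
  w_\xi(T)\le\sqrt v\,w(T)+c\log|T|\qquad\text{for all $n$ and $T$.}
\]
There is a corresponding tail bound, which for $T=\{1\}$ is the usual Bernstein bound.

\item[(iii)] \emph{No loss for maxima} (Theorem~\ref{thm:noloss}). If $K(t)<\infty$ for some
$t>0$, then for all $w,h>0$,
\[
  \lim_{k\to\infty}\frac1k\sup\bigl\{w_\xi(T):w(T)\le kw,\ \log|T|\le kh\bigr\}
  =\inf_{v\ge V}\bigl\{\sqrt v\,w+\cstar(v)h\bigr\}.
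\]

\item[(iv)] \emph{Tangency and critical points} (Corollary~\ref{cor:entropy} and
Example~\ref{ex:polymer}). Where a feasible envelope touches $K$, the quenched free energy
divided by $K$ is at most the same ratio for Gaussian disorder of equal relative entropy.
For directed polymers in a Poisson environment this bounds the critical point, with equality
on regular trees.

\item[(v)] \emph{Two-sided comparison} (Theorems~\ref{thm:jumps} and \ref{thm:sums}). Let $X$
be any centered infinitely divisible vector of finite variance whose jumps have oscillation
at most $b$, and let $G$ have the same covariance. Then \eqref{eq:quenchedintro} holds with
the optimal shift $c=b/3$, and it holds with $X$ and $G$ exchanged and shift $b$. For sums of
independent centered vectors of finite variance whose coordinate differences have range at
most $b$, the shifts $b$ and $8b$ suffice.
\end{enumerate}

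For feasible pairs, chaining and the majorizing measure theorem \cite{Talagrand2021} give the
bound in (ii) multiplied by a universal constant. Lindeberg's method and interpolation
\cite{CarmonaHu2006,Chatterjee2006,DMS2017,Panchenko2018,Sharma2024} keep the coefficient of
the Gaussian term and add a remainder that grows with the size of the disorder. Sharp rates
of Gaussian approximation over rectangles have recently been obtained in
\cite{CCKK2026,Rect2026}, and we claim no novelty for the mere order $b\log N$ of the error
that (v) gives for a maximum of $N$ sums. Convex-order comparisons under Bernstein's moment
condition are studied in \cite{Khribch2026}. Our subject is the exact set of admissible
constants and the absence of a remainder. Statements (iii) and (iv) depend on both.

\section{Setting}\label{sec:setting}

Unless stated otherwise, $\xi$ is centered and infinitely divisible, with Gaussian variance
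$\sigma^2$ and L\'evy measure $\nu$ carried by $(0,\infty)$:
\[
  K(t)=\frac{\sigma^2t^2}{2}+\int_0^\infty(e^{tu}-1-tu)\,\nu(du),\qquad
  V=\sigma^2+\int_0^\infty u^2\,\nu(du)\in(0,\infty).
\]
The only fact about the frontier needed in the proofs is that $\cstar(v)<\infty$ for $v\ge V$
when $K(t)<\infty$ for some $t>0$ \cite[Proposition~3.4]{ChenWang2026}.

For $x\in\R^N$ put $\osc x=\max_jx_j-\min_jx_j$. Functions of vectors and inequalities
between vectors are read coordinatewise. We write $\one=(1,\dots,1)$, $\preceq$ for the order
of quadratic forms, and $\KL(p\|q)=\sum_jp_j\log(p_j/q_j)$. Given a probability vector $\pi$
with positive entries, the free energy at temperature $\eta\ge0$ is
\[
  \Phi_\eta(x)=\eta\log\sum_{j=1}^N\pi_je^{x_j/\eta}\quad(\eta>0),\qquad
  \Phi_0(x)=\max_jx_j .
\]
It is convex and nondecreasing in $x$, and $\Phi_\eta(x+r\one)=\Phi_\eta(x)+r$. In $\eta$ it
is nonincreasing and Lipschitz, with constant $\max_j\log(1/\pi_j)$.

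\begin{definition}\label{def:system}
A \emph{system} consists of integers $N,n\ge1$, weights $\pi$ as above, an offset $m\in\R^N$,
and vectors $a_1,\dots,a_n\in[0,1]^N$. With independent copies $\xi_i$ of $\xi$ and
independent standard normal variables $g_i$, its disorder vectors are
\[
  X=\sum_{i=1}^n\xi_ia_i,\qquad G=\sqrt v\sum_{i=1}^ng_ia_i .
\]
\end{definition}

For $N=1$ all comparisons of expected free energies are trivial, so the lemmas assume
$N\ge2$. Fix $\eta>0$ and a centered Gaussian vector $W$ in $\R^N$, possibly degenerate, and
put
\begin{equation}\label{eq:F}
  F(y)=\E\Phi_\eta(y+W),\quad p=\nabla F,\quad H=\nabla^2F,\quad
  D=\operatorname{diag}(p),\quad L=D^{-1}H .
\end{equation}
All derivatives of $\Phi_\eta$ of positive order are bounded, so $F$ is smooth. Note that $L$
is the Jacobian matrix of $\log p$. Let $\langle f,f'\rangle_p=\sum_jp_jf_jf'_j$, with norm
$\|\cdot\|_p$.

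\begin{lemma}[Gaussian Gibbs weights]\label{lem:gibbs}
\begin{enumerate}
\item[(i)] $p(y)$ is a probability vector, and each $p_j$ is positive and log-concave.
\item[(ii)] $P=\Id-\eta L$ is a stochastic matrix with positive entries. The matrix $L$ is
self-adjoint for $\langle\cdot,\cdot\rangle_p$, with eigenvalues in $[0,1/\eta]$, and
\begin{equation}\label{eq:dirichlet}
  \cE(f,f'):=f\cdot Hf'=\langle f,Lf'\rangle_p=\sum_{j<k}|H_{jk}|(f_j-f_k)(f'_j-f'_k).
\end{equation}
\item[(iii)] $\eta\,|\log p_j(y')-\log p_j(y)|\le\osc(y'-y)$, and
$\eta\log p_j(y)-y_j+\max_ky_k$ is bounded on $\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability vector $\mu=\nabla\Phi_\eta$ satisfies
$\eta\log(\mu_j(y)/\pi_j)=y_j-\Phi_\eta(y)$, so its entries are log-concave. We have
$p(y)=\E\mu(y+W)$, and $W$ is a linear image of a standard normal vector. Marginals of
log-concave functions are log-concave \cite{Prekopa1973}, which gives (i).

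Differentiation gives $\eta H=D-\E[\mu\mu^\top]$, with $\mu$ evaluated at $y+W$. Hence
$P=D^{-1}\E[\mu\mu^\top]$ and $0\preceq H\preceq D/\eta$. Also $H\one=0$ and $H_{jk}<0$ for
$j\ne k$. This proves (ii).

Both $y'_j-y_j$ and $\Phi_\eta(y')-\Phi_\eta(y)$ lie between the smallest and largest entries
of $y'-y$. The first bound in (iii) therefore holds for $\mu$, and it survives averaging. It
also places $p_j(y)/\mu_j(y)$ between the constants $\E e^{-\osc W/\eta}$ and
$\E e^{\osc W/\eta}$. As $\Phi_\eta-\Phi_0$ is bounded, the second claim follows.
\end{proof}

We abbreviate $\cE(f)=\cE(f,f)$.

\section{Shifting the temperature}\label{sec:shift}

For $F$ as in \eqref{eq:F} and $c>-\eta$, define
\[
  \Theta(y)=y+c\log\frac{p(y)}{\pi}.
\]
Negative values of $c$ are needed only in Section~\ref{sec:twosided}.

\begin{lemma}[Change of variables]\label{lem:shift}
The map $\Theta$ is a smooth diffeomorphism of $\R^N$. The function $U=F\circ\Theta^{-1}$ is
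convex, has bounded first and second derivatives, and satisfies
\begin{equation}\label{eq:derivs}
  \nabla U(x)=p(y),\qquad\nabla^2U(x)=H(y)\{\Id+cL(y)\}^{-1}\qquad\text{at }x=\Theta(y).
\end{equation}
Moreover $U\le F$ if $c\ge0$, and $U\ge F$ if $c\le0$. If $W=0$ then $U=\Phi_{\eta+c}$.
\end{lemma}

\begin{proof}
The Jacobian $\Id+cL$ is invertible by Lemma~\ref{lem:gibbs}(ii). By part (iii) of that
lemma, $\Theta(y)$ stays within bounded distance of $(1+c/\eta)y-(c/\eta)(\max_ky_k)\one$.
This vector has the same maximum as $y$ and has oscillation $(1+c/\eta)\osc y$, so $\Theta$
is proper. By Hadamard's theorem, a proper local diffeomorphism of $\R^N$ is a diffeomorphism
\cite{Gordon1972}.

Since $L^\top p=H\one=0$, the chain rule gives \eqref{eq:derivs}. The spectral bounds on $L$
then give $0\preceq\nabla^2U\preceq D/(\eta+c)$. Convexity of $F$ and of $U$ yields, at
$x=\Theta(y)$,
\[
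  F(x)\ge U(x)+c\KL(p(y)\|\pi),\qquad U(y)\ge F(y)-c\KL(p(y)\|\pi),
\]
which proves the two inequalities. If $W=0$ then $\log(p/\pi)=\{y-F(y)\one\}/\eta$. Hence
$\{x-F(y)\one\}/(\eta+c)=\log(p/\pi)$, and so $\Phi_{\eta+c}(x)=F(y)$.
\end{proof}

From now on $x=\Theta(y)$, the objects $p,H,L,\cE$ are evaluated at $y$ unless indicated
otherwise, and
\[
  B(a)=U(x+a)-U(x)-a\cdot\nabla U(x).
\]
Neither $B(a)$ nor $\cE(a)$ changes when a multiple of $\one$ is added to $a$.

\begin{lemma}[Log-concavity is preserved]\label{lem:lc}
Let $c\ge0$.
\begin{enumerate}
\item[(i)] Each $\partial_jU$ is log-concave.
\item[(ii)] For $a\ge0$ put $z=(\Id+cL)^{-1}a$ and $\ell=Lz$. Then $\ell_j$ is the
derivative of $\log\partial_jU$ at $x$ in the direction $a$, and
\[
  a=z+c\ell,\qquad\ell_j\le\frac{a_j}{\eta+c}.
\]
If $c>0$ and $a\ne0$, all entries of $z$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
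The matrix
\[
  (\Id+cL)^{-1}=\frac{\eta}{\eta+c}\sum_{k\ge0}\Bigl(\frac{c}{\eta+c}\Bigr)^kP^k
\]
has nonnegative entries, all positive if $c>0$. It is the Jacobian of $\Theta^{-1}$, so
$\Theta^{-1}$ preserves the coordinatewise order.

(i) The case $c=0$ is Lemma~\ref{lem:gibbs}, so let $c>0$. The coordinates of $\Theta$ are
concave. For $x=\Theta(y)$ and $x'=\Theta(y')$ we thus have
$\Theta(\frac{y+y'}2)\ge\frac{x+x'}2$, and hence
$\frac{y+y'}2\ge\Theta^{-1}(\frac{x+x'}2)$. So the coordinates of $\Theta^{-1}$ are convex,
and
\[
  \log\partial_jU(x)=\log\pi_j+\frac{x_j-\Theta^{-1}(x)_j}{c}
\]
is concave.

(ii) By \eqref{eq:derivs}, $\nabla^2U(x)a=Hz=D\ell$, which identifies $\ell$. Since $z\ge0$,
we have $\eta\ell=z-Pz\le z=a-c\ell$.
\end{proof}

Next we let the Gaussian part grow. Replace $W$ by $W+\sqrt s\,W'$, $0\le s\le1$, where $W'$
is an independent centered Gaussian vector with covariance $\Gamma$, and mark the resulting
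objects by a subscript $s$. Then $F_s$ is smooth in $(s,y)$ and
$\partial_sF_s=\frac12\tr(\Gamma H_s)$. By the implicit function theorem $U_s$ is smooth in
$(s,x)$. Differentiate $U_s(\Theta_s(y))=F_s(y)$ in $s$. Because
$p_s\cdot\partial_s\log p_s=\partial_s(p_s\cdot\one)=0$, the result is
\begin{equation}\label{eq:time}
  \partial_sU_s(x)=\tfrac12\tr\{\Gamma H_s(y)\}\qquad\text{at }x=\Theta_s(y).
\end{equation}
The time derivative involves $H$, whereas the spatial Hessian is $H(\Id+cL)^{-1}$. Their
difference is what will absorb the jumps.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $X$ be a centered infinitely divisible vector in $\R^N$ with finite variance, Gaussian
covariance $\Sigma$ and L\'evy measure $\Pi$. Let $G$ be centered Gaussian with covariance
$\Gamma$, and put
\[
  \Delta=\tfrac12\tr\{\Sigma\nabla^2U(x)\}+\int B(a)\,\Pi(da)-\tfrac12\tr\{\Gamma H(y)\}.
\]
If $c\ge0$ and $\Delta\le0$ for all $W$ and $y$, then
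$\E\Phi_{\eta+c}(m+X)\le\E\Phi_\eta(m+G)$ for all $m$. If $c\le0$ and $\Delta\ge0$ for all
$W$ and $y$, the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $(X(s))$ be the L\'evy process with $X(1)=X$, and build $U_s$ from the Gaussian vector
$\sqrt s\,G$. By It\^o's formula and \eqref{eq:time}, the drift of $U_{1-s}(m+X(s))$ is a
value of $\Delta$. The remaining term is a square-integrable martingale, since the gradient
is bounded. In the first case, Lemma~\ref{lem:shift} therefore gives
\[
  \E\Phi_{\eta+c}(m+X)=\E U_0(m+X)\le U_1(m)\le F_1(m)=\E\Phi_\eta(m+G).
\]
In the second case both inequalities are reversed.
\end{proof}

\section{From the annealed bound to the quenched bound}\label{sec:main}

In this section $v,c>0$. We write $\hat t=t/(1-ct)$, so that $1/t=1/\hat t+c$, and we
consider the envelope up to a given temperature:
\begin{equation}\label{eq:local}
  K(t)\le\frac{vt^2}{2(1-ct)}\qquad\text{for }0\le t<\beta:=\frac1{\eta+c}.
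\end{equation}
For $\eta=0$ this is feasibility.

\begin{proposition}[The envelope pays for the jumps]\label{prop:key}
Let $\eta>0$ and assume \eqref{eq:local}. Then for all $W$, $y$ and $a\in[0,1]^N$,
\begin{equation}\label{eq:key}
  \frac{\sigma^2}2\,a\cdot\nabla^2U(x)a+\int_0^\infty B(ua)\,\nu(du)\;\le\;\frac v2\,\cE(a).
\end{equation}
\end{proposition}

\begin{proof}
Assume $a\ne0$ and take $z,\ell$ from Lemma~\ref{lem:lc}. Then
\begin{equation}\label{eq:zl}
  0<z_j\le1-c\ell_j,\qquad\ell_j\le\beta,\qquad
  a\cdot\nabla^2U(x)a=\langle a,\ell\rangle_p .
\end{equation}
Hypothesis \eqref{eq:local} extends to $t=\beta$ by monotone convergence, and it forces
$v\ge V$. Put $\delta=\sqrt{1-V/v}$.

\emph{Step 1: reduction to $K$.} Log-concavity gives $\partial_jU(x+ua)\le p_je^{u\ell_j}$.
Using first $a_j\ge0$ and then $a_j\le1$,
\[
  \frac{d}{du}B(ua)\le\sum_ja_jp_j(e^{u\ell_j}-1)
  \le u\langle a,\ell\rangle_p+\sum_jp_j(e^{u\ell_j}-1-u\ell_j).
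\]
Integrate from $0$ to $u$, and then against $\nu$. The left side of \eqref{eq:key} is at most
$\frac V2\langle a,\ell\rangle_p+\frac v2\sum_jp_j\ell_j^2\rho(\ell_j)$, where
\[
  \rho(t)=\frac{2K(t)-Vt^2}{vt^3}
  =\frac1v\int_0^\infty\!\!\int_0^1u^3(1-r)^2e^{rut}\,dr\,\nu(du).
\]
The integral also defines $\rho(0)$, and shows that $\rho$ is nondecreasing on
$(-\infty,\beta]$. From $a=z+c\ell$ and $\cE(z,\ell)=\|\ell\|_p^2$ we get
\[
  \cE(a)=\cE(z)+2c\|\ell\|_p^2+c^2\cE(\ell),\qquad
  \langle a,\ell\rangle_p=\cE(z)+c\|\ell\|_p^2 .
\]
It therefore suffices to prove $\sum_jp_j\ell_j^2\rho(\ell_j)\le Q$, where
\begin{align}
  Q=\cE(a)-(1-\delta^2)\langle a,\ell\rangle_p
  &=\delta^2\cE(z)+c(1+\delta^2)\|\ell\|_p^2+c^2\cE(\ell)\label{eq:Q1}\\
  &=c(1+\delta)^2\|\ell\|_p^2+\cE(c\ell-\delta z).\label{eq:Q2}
\end{align}
The hypothesis has the same form. As $t$ runs over $(0,\beta]$, $\hat t$ runs over
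$(0,1/\eta]$, and \eqref{eq:local} reads $\rho(t)\le\gamma(\hat t)$, with
\begin{equation}\label{eq:gamma}
  \gamma(s)=\frac{\delta^2}s+c(1+\delta^2)+c^2s=c(1+\delta)^2+\frac{(cs-\delta)^2}{s}.
\end{equation}

\emph{Step 2: the case $\delta\le c/\eta$.} We claim that for every $t\le\beta$,
\begin{equation}\label{eq:rho}
  \rho(t)\le c(1+\delta)^2+\mathbf 1_{\{t>0\}}\frac{(c\hat t-\delta)_+^2}{\hat t}.
\end{equation}
If $t>0$ and $c\hat t\ge\delta$, this is the hypothesis. Otherwise $t\le t_0$, where
$t_0\in[0,\beta]$ is defined by $c\hat t_0=\delta$, and
$\rho(t)\le\rho(t_0)\le c(1+\delta)^2$. When $\delta=0$, the last inequality follows by
letting $t\downarrow0$ in the hypothesis.

Let $f=(c\ell-\delta z)_+$. Taking positive parts decreases the form \eqref{eq:dirichlet}.
Picone's identity
\[
  (f_j-f_k)^2-(z_j-z_k)\Bigl(\frac{f_j^2}{z_j}-\frac{f_k^2}{z_k}\Bigr)
  =z_jz_k\Bigl(\frac{f_j}{z_j}-\frac{f_k}{z_k}\Bigr)^2\ge0
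\]
then gives
\[
  \cE(c\ell-\delta z)\ge\cE(f)\ge\cE(f^2/z,z)
  =\sum_jp_j\ell_j\frac{(c\ell_j-\delta z_j)_+^2}{z_j}.
\]
Terms with $\ell_j\le0$ vanish. A term with $\ell_j>0$ is nonincreasing in $z_j$, and
$z_j\le\ell_j/\hat\ell_j$ by \eqref{eq:zl}. Hence
\[
  \cE(c\ell-\delta z)\ge\sum_{j:\,\ell_j>0}p_j\ell_j^2\,
  \frac{(c\hat\ell_j-\delta)_+^2}{\hat\ell_j}.
\]
With \eqref{eq:Q2} and \eqref{eq:rho} this proves $\sum_jp_j\ell_j^2\rho(\ell_j)\le Q$.

\emph{Step 3: the case $\delta>c/\eta$.} Now $\gamma$ decreases on $(0,1/\eta]$. Let
$z^{(s)}$ be the component of $z$ in the eigenspace of $L$ with eigenvalue $s\in[0,1/\eta]$.
By \eqref{eq:Q1} and \eqref{eq:gamma},
\[
  Q=\sum_{s>0}s^2\gamma(s)\|z^{(s)}\|_p^2\ge\gamma(1/\eta)\|\ell\|_p^2 .
\]
Since $\rho(\ell_j)\le\rho(\beta)\le\gamma(1/\eta)$ for every $j$, the proof is complete.
\end{proof}

\begin{theorem}[The pole is a temperature shift]\label{thm:main}
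Let $\xi$ be centered and infinitely divisible, with finite nonzero variance and no negative
jumps. For $v,c>0$ and $\eta\ge0$ the following are equivalent.
\begin{enumerate}
\item[(a)] The envelope \eqref{eq:local} holds.
\item[(b)] For every system, $\E\Phi_{\eta+c}(m+X)\le\E\Phi_\eta(m+G)$.
\item[(c)] For every system and every $0<t<1/(\eta+c)$,
\[
  \frac1t\log\E\exp\{t\,\Phi_{\eta+c}(m+X)\}
  \le\frac1{\hat t}\log\E\exp\{\hat t\,\Phi_\eta(m+G)\}.
\]
\end{enumerate}
In particular, a feasible pair satisfies (b) and (c) for every $\eta\ge0$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\eta>0$. The vector $X$ has Gaussian covariance
$\sigma^2\sum_ia_ia_i^\top$, and its L\'evy measure is the sum of the images of $\nu$ under
the maps $u\mapsto ua_i$. The covariance of $G$ is $v\sum_ia_ia_i^\top$. Summing
\eqref{eq:key} over $i$ gives $\Delta\le0$, and Lemma~\ref{lem:interp} applies. If $\eta=0$,
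then (a) holds at every positive temperature as well, and we pass to the limit.

(b)$\Rightarrow$(c). Write $Y=\Phi_{\eta+c}(m+X)$ and $Y'=\Phi_\eta(m+G)$, and let $\Lambda$
be the right side of (c), which is finite. Fix $u\ge1$ and put
\[
  \alpha=e^{-u},\qquad r=\Lambda+(1/\hat t-\eta)u .
\]
Form a new system by multiplying all weights by $\alpha$, subtracting $r$ from all offsets,
and adding one state of weight $1-\alpha$ with zero offset and zero coefficients. Its free
energy under $\xi$ is
\[
  (\eta+c)\log\bigl(1-\alpha+\alpha e^{(Y-r)/(\eta+c)}\bigr)
  \ge(\eta+c)\log(1-\alpha)+(Y-\Lambda-u/t)_+ .
\]
For fixed $\chi\in\R$, the quantity $\eta\log(1+e^{\chi/\eta})$, read as $\chi_+$ at
$\eta=0$, is nondecreasing in $\eta$. Since $\eta<1/\hat t$, the Gaussian free energy of the
new system is at most
\[
  \frac1{\hat t}\log\bigl(1+e^{\hat t(Y'-r-\eta u)}\bigr)
  \le\frac{\alpha}{\hat t}\,e^{\hat t(Y'-\Lambda)},
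\]
whose mean is $\alpha/\hat t$. Now (b) and $-\log(1-\alpha)\le2\alpha$ give
\[
  \E(Y-\Lambda-u/t)_+\le\{1/\hat t+2(\eta+c)\}e^{-u}\le3e^{-u}/t .
\]
Hence $\PP\{t(Y-\Lambda)\ge u+1\}\le3e^{-u}$ for all $u\ge1$. For $0<t'<t$ it follows that
$\E e^{t'(Y-\Lambda)}\le C$, where $C$ depends only on $t'/t$.

Apply this to the product of $k$ independent copies of the system, with product weights and
added energies. This is again a system, in which $Y$ and $Y'$ become sums of $k$ independent
copies. Thus $\{\E e^{t'(Y-\Lambda)}\}^k\le C$ for every $k$, and so
$\E e^{t'(Y-\Lambda)}\le1$. Fatou's lemma as $t'\uparrow t$ gives (c).

(c)$\Rightarrow$(a). For $N=n=1$, $a_1=1$ and $m=0$, statement (c) is $K(t)/t\le v\hat t/2$.
\end{proof}

\begin{remark}[Scope]\label{rem:scope}
The proof of (a)$\Rightarrow$(b) treats each $i$ separately and is insensitive to adding
constants to $a_i$. It therefore allows different laws $\xi_i$ with different proxies $v_i$
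and a common pole, and any vectors with $\osc a_i\le1$. In particular, let $\xi=\xi'-\xi''$
with independent spectrally positive parts, for which $(v',c)$ and $(v'',c)$ are feasible.
Then (b) holds for $\xi$ with the pair $(v'+v'',c)$.

The number of states does not appear in (b). By uniform approximation with simple functions,
(b) extends to any probability space of states, with measurable coefficients in $[0,1]$ and a
bounded measurable offset.
\end{remark}

\begin{remark}[The hypotheses cannot be dropped]\label{rem:hyp}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) hold for every centered law. Replacing
$a_i$ by $\one-a_i$ shows that (b) is invariant under $\xi\mapsto-\xi$, so (b) forces the
envelope for $K(-t)$ too. For the negative of a centered Poisson variable, $(V,c)$ is
feasible for all $c>0$, but (b) requires $c\ge1/3$.

For a Rademacher variable, which is not infinitely divisible, $(1,c)$ is feasible in both
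directions for all $c>0$. Yet (b) at $\eta=0$ fails for small $c$, because
$\E\xi_+=1/2>\E g_+$.
\end{remark}

\section{Optimising over the frontier}\label{sec:max}

\subsection{Maxima}

\begin{theorem}[Bernstein's inequality with the exact Gaussian term]\label{thm:max}
Let $\xi$ be as in Theorem~\ref{thm:main} and let $v,c>0$. Then $(v,c)$ is feasible if and
only if
\begin{equation}\label{eq:max}
  w_\xi(T)\le\sqrt v\,w(T)+c\log|T|
\end{equation}
for every $n$ and every finite nonempty $T\subset[0,1]^n$. In that case, with
$r=\max_{\omega\in T}\|\omega\|_2$ and $x>0$,
\begin{equation}\label{eq:tail}
  \PP\Bigl\{\max_{\omega\in T}\sum_i\omega_i\xi_i\ge
  \sqrt v\,\bigl(w(T)+r\sqrt{2x}\bigr)+c\bigl(\log|T|+x\bigr)\Bigr\}\le e^{-x}.
\end{equation}
\end{theorem}

\begin{proof}
Let $(v,c)$ be feasible. Take $T$ as the set of states, with uniform weights and $m=0$, so
that $\Phi_c\ge\Phi_0-c\log|T|$. Theorem~\ref{thm:main}(b) at $\eta=0$ gives \eqref{eq:max}.
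By Gaussian concentration \cite[Theorem~5.5]{BLM2013}, the right side of
Theorem~\ref{thm:main}(c) is at most $\sqrt v\,w(T)+vr^2\hat t/2$. So the maximum, less the
right side of \eqref{eq:max}, has cumulant generating function at most
$vr^2t^2/\{2(1-ct)\}$. Chernoff's bound gives \eqref{eq:tail}.

Conversely, assume \eqref{eq:max}. Fix $x>0$ and put $y_x=\sqrt{2vx}+cx$. Let $T$ consist of
the indicators of $J=\lceil e^{kx}\rceil$ disjoint blocks of size $k$, with block sums
$S_1,\dots,S_J$. Since $w(T)\le\sqrt{2k\log J}$,
\[
  \E\bigl(\max_jS_j\bigr)_+\le w_\xi(T)+\E|S_1|\le k\{y_x+o(1)\}\qquad(k\to\infty).
\]
For $y>y_x$, Markov's inequality keeps
$\PP\{\max_jS_j<ky\}=(1-\PP\{S_1\ge ky\})^J$ away from zero for large $k$. Hence
$J\,\PP\{S_1\ge ky\}$ is bounded. By Cram\'er's theorem
\cite[Corollary~2.2.19]{DemboZeitouni1998}, $k^{-1}\log\PP\{S_1\ge ky\}\to-I(y)$, where $I$
is the Legendre transform of $K$. Thus $I(y)\ge x$ whenever $y>y_x$. Applying this at levels
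below $x$ gives $I(y_x)\ge x$. As $K$ is convex and lower semicontinuous, for $0\le t<1/c$ we
obtain
\[
  K(t)=\sup_{y\ge0}\{ty-I(y)\}\le\sup_{x\ge0}\{ty_x-x\}=\frac{vt^2}{2(1-ct)}.\qedhere
\]
\end{proof}

For $w,h>0$, let $M(w,h)$ be the supremum of $w_\xi(T)$ over all $n$ and all finite
$T\subset[0,1]^n$ with $w(T)\le w$ and $\log|T|\le h$.

\begin{theorem}[No loss for maxima]\label{thm:noloss}
Let $\xi$ be as in Theorem~\ref{thm:main}, with $K(t)<\infty$ for some $t>0$. For all
$w,h>0$,
\begin{equation}\label{eq:noloss}
  \lim_{k\to\infty}\frac{M(kw,kh)}k=\inf_{v\ge V}\bigl\{\sqrt v\,w+\cstar(v)\,h\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:max}, each quotient on the left is at most the right side, which is
finite. The quantities $w_\xi(T)$, $w(T)$ and $\log|T|$ are additive under Cartesian
products. So $M$ is superadditive, as well as nonnegative and nondecreasing. By Fekete's
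lemma the limit $\overline M(w,h)$ exists as $k\to\infty$ through the reals, and
$\overline M\ge M$. It is positively homogeneous and superadditive, hence concave on
$(0,\infty)^2$.

Let $(\alpha_1,\alpha_2)$ be a supergradient of $\overline M$ at $(w,h)$. Its entries are
nonnegative. By homogeneity, $\overline M(w',h')\le\alpha_1w'+\alpha_2h'$ everywhere, with
equality at $(w,h)$. Hence $w_\xi(T)\le\alpha_1w(T)+\alpha_2\log|T|$ for every $T$. By
Theorem~\ref{thm:max}, the pair $((\alpha_1+\varepsilon)^2,\alpha_2+\varepsilon)$ is feasible
for each $\varepsilon>0$. The right side of \eqref{eq:noloss} is therefore at most
$\alpha_1w+\alpha_2h=\overline M(w,h)$.
\end{proof}

At $(w,h)=(\sqrt{2x},x)$, the right side of \eqref{eq:noloss} is the optimised Bernstein
deviation $y_*(x)$ of \cite[Section~8]{ChenWang2026}. It equals the Chernoff deviation only
under the tangency condition found there. It solves the extremal problem \eqref{eq:noloss}
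with no such condition.

\subsection{Tangent envelopes}

For a system with $m=0$, put $Z_\xi(\beta)=\sum_j\pi_je^{\beta X_j}$. Define $Z_g(\beta)$ in
the same way, with standard normal variables in place of the $\xi_i$.

\begin{corollary}[Comparison at equal entropy]\label{cor:entropy}
Let $\xi$ be as in Theorem~\ref{thm:main}. Suppose that a feasible pair $(v,c)$ with $c>0$
gives equality in \eqref{eq:sg} at a point $\beta\in(0,1/c)$. Let
$h=\beta K'(\beta)-K(\beta)$ be the relative entropy of the tilted law of $\xi$. Then, for
every system with $m=0$,
\begin{equation}\label{eq:entropy}
  \frac{\E\log Z_\xi(\beta)}{K(\beta)}\le\frac{\E\log Z_g(\sqrt{2h})}{h}.
\end{equation}
\end{corollary}

\begin{proof}
The envelope and $K$ have the same value and slope at $\beta$. With $\eta=1/\beta-c$, this
gives $K(\beta)=v\beta/(2\eta)$ and $h=v/(2\eta^2)$. Thus $\sqrt v/\eta=\sqrt{2h}$ and
$\beta\eta=K(\beta)/h$, so \eqref{eq:entropy} is Theorem~\ref{thm:main}(b).
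\end{proof}

\section{Two-sided comparison}\label{sec:twosided}

In this section $\pi$ and $m$ are arbitrary, and no sign condition is imposed on jumps or
summands.

\subsection{Bounded jumps}

The centered Poisson law of intensity $\lambda$ has $K(t)=\lambda(e^t-1-t)$, so that
\begin{equation}\label{eq:poisson}
  \frac{vt^2}2-(1-ct)K(t)=\frac{v-\lambda}2\,t^2+\lambda\sum_{k\ge3}\frac{ck-1}{k!}\,t^k .
\end{equation}
Hence $(\lambda,1/3)$ is feasible. At $v=\lambda$, no smaller pole works on any interval
$[0,\beta)$ with $\beta>0$.

\begin{theorem}[Bounded jumps]\label{thm:jumps}
Let $X$ be a centered infinitely divisible vector in $\R^N$ with finite variance, whose
L\'evy measure is carried by $\{a:\osc a\le b\}$ for some $b>0$. Let $G$ be centered Gaussian
with the same covariance. For every $\eta\ge0$,
\[
  \E\Phi_{\eta+b/3}(m+X)\le\E\Phi_\eta(m+G),\qquad
  \E\Phi_{\eta+b}(m+G)\le\E\Phi_\eta(m+X).
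\]
At each $\eta$, the shift $b/3$ is the least one valid for all such vectors.
\end{theorem}

\begin{proof}
By continuity assume $\eta>0$. In Lemma~\ref{lem:interp} we have
$\Gamma=\Sigma+\int aa^\top\Pi(da)$. It therefore suffices to compare $\nabla^2U$ with $H$,
and $B(a)$ with $\cE(a)/2$ for $a\in[0,b]^N$.

For $c=b/3$ we have $\nabla^2U\preceq H$ by \eqref{eq:derivs}. Apply
Proposition~\ref{prop:key} to $a/b$, with $\sigma=0$, $v=b^2$ and $\nu$ the unit mass at $b$.
It gives $B(a)\le\cE(a)/2$, and the first inequality follows. Optimality follows from
Theorem~\ref{thm:main} for $b$ times a centered Poisson variable, and \eqref{eq:poisson}.

For the second inequality, build $F$ at temperature $\eta+b$ and take $c=-b$, so that
$\nabla^2U\succeq H$. Put $q=p(y+a)$ and $r=\log(q/p)$. Then $\Theta(y+a)=x+a-br$, and
convexity of $U$ gives
\begin{equation}\label{eq:low1}
  U(x+a)\ge F(y+a)+b\KL(q\|p).
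\end{equation}
Log-concavity gives $r\le La$, and $p_j(y+ua)\ge p_je^{ur_j}\ge p_j(1+ur_j)$ for $0\le u\le1$.
Since $\langle\one,La-r\rangle_p=\KL(p\|q)$ and $0\le a_j\le b$,
\begin{equation}\label{eq:low2}
  F(y+a)-F(y)-a\cdot p\ge\tfrac12\langle a,r\rangle_p
  \ge\tfrac12\cE(a)-\tfrac b2\KL(p\|q).
\end{equation}
Finally,
\[
  2\KL(q\|p)-\KL(p\|q)=\sum_jp_j\psi(r_j),\qquad\psi(u)=(2u-3)e^u+u+3,
\]
and $r_j\ge-1$ by Lemma~\ref{lem:gibbs}(iii). We have $\psi(0)=\psi'(0)=0$ and
$\psi''(u)=(2u+1)e^u$, so $\psi\ge0$ on $[-\frac12,\infty)$. On $[-1,-\frac12]$ the function
is concave, and $\psi(-1)=2-5/e>0$, so $\psi\ge0$ there too. Thus \eqref{eq:low1} and
\eqref{eq:low2} give $B(a)\ge\cE(a)/2$, as required.
\end{proof}

\subsection{Independent summands}

A summand that is not infinitely divisible must be replaced in one piece, which requires
comparing Hessians at different points. The matrix $\nabla^2U(x)$ has kernel $\R\one$. For
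$e\perp\one$, write $R^U_x(e)=e\cdot f$, where $\nabla^2U(x)f=e$. This is the inverse quadratic
form on $\one^\perp$. By \eqref{eq:derivs},
\begin{equation}\label{eq:resist}
  R^U_x(e)=R^F_y(e)+c\sum_j\frac{e_j^2}{p_j(y)}.
\end{equation}

\begin{lemma}[Hessians at nearby points]\label{lem:near}
Let $b>0$, $x=\Theta(y)$ and $\osc(x'-x)\le b$. If $c=b$, then $\nabla^2U(x')\preceq H(y)$.
If $c=-2b$ and $\eta\ge8b$, then $\nabla^2U(x')\succeq H(y)$.
\end{lemma}

\begin{proof}
We first show that for $c\ge0$, $0<d\le\eta+c$ and $\osc a\le d$,
\begin{equation}\label{eq:stable}
  R^U_{x+a}(e)\ge R^U_x(e)-d\sum_j\frac{e_j^2}{\partial_jU(x)}.
\end{equation}
We may take $a\in[0,d]^N$. Put $q_j(u)=\partial_jU(x+ua)$, and let $f$ solve
$\nabla^2U(x+ua)f=e$. The derivative of $\partial_jU$ at $x+ua$ in the direction $f$ is $e_j$.
By log-concavity, its second derivative in that direction is at most $e_j^2/q_j(u)$. Hence
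\[
  \frac d{du}R^U_{x+ua}(e)=-\sum_ja_j\,\partial_f^2\partial_jU(x+ua)
  \ge-\sum_j\frac{a_je_j^2}{q_j(u)}.
\]
Lemma~\ref{lem:lc}(ii), applied to $d\one-a$, gives $(\log q_j)'\ge-(1-a_j/d)$. For
$0\le u\le1$ it follows that $a_j/q_j(u)\le a_j\exp(1-a_j/d)/q_j(0)\le d/q_j(0)$. This proves
\eqref{eq:stable}.

For $c=d=b$, \eqref{eq:stable} and \eqref{eq:resist} give $R^U_{x'}\ge R^F_y$, which is the
first claim. For the second, write $x'=\Theta(y')$. Lemma~\ref{lem:gibbs}(iii) gives
$\osc(y-y')\le b+(4b/\eta)\osc(y-y')$, so $\osc(y-y')\le2b$. Apply \eqref{eq:stable} to $F$
itself at $y'$, with $d=2b$. By \eqref{eq:resist} the result is $R^F_y\ge R^U_{x'}$.
\end{proof}

\begin{theorem}[Bounded summands]\label{thm:sums}
Let $S=\zeta_1+\dots+\zeta_n$ be a sum of independent centered vectors in $\R^N$ with finite
variance. Suppose that each difference $\zeta_{ij}-\zeta_{ik}$ of two coordinates of a
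summand lies almost surely in a deterministic interval of length $b>0$. Let $G$ be centered
Gaussian with the covariance of $S$. For every $\eta\ge0$,
\[
  \E\Phi_{\eta+b}(m+S)\le\E\Phi_\eta(m+G),\qquad
  \E\Phi_{\eta+8b}(m+G)\le\E\Phi_\eta(m+S).
\]
\end{theorem}

\begin{proof}
Again assume $\eta>0$. Consider one summand $\zeta$, and take $U_s$ as in \eqref{eq:time},
with $\Gamma$ the covariance of $\zeta$. Let $\zeta^{(s)}$ be $\zeta$ times an independent
Bernoulli variable of mean $1-s$, and let $\zeta'$ be an independent copy of $\zeta$. For
fixed $x$ put
\[
  \Xi(s)=\E U_s(x+\zeta^{(s)})=(1-s)\,\E U_s(x+\zeta)+s\,U_s(x).
\]
By \eqref{eq:time} and Taylor's formula,
\[
  \Xi'(s)=\E\int_0^1(1-u)\;\zeta'\cdot
  \Bigl\{H_s\bigl(\Theta_s^{-1}(x+\zeta^{(s)})\bigr)-\nabla^2U_s(x+u\zeta')\Bigr\}\zeta'\,du .
\]
The intervals in the hypothesis contain $0$, because the summands are centered. Hence
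$\osc(\zeta^{(s)}-u\zeta')\le b$ almost surely, and Lemma~\ref{lem:near} applies.

For $c=b$ we get $\Xi'\ge0$, and so $\E U_0(x+\zeta)\le U_1(x)$. Use this for
$\zeta_1,\dots,\zeta_n$ in turn, with $W$ the sum of the Gaussian replacements already made.
Lemma~\ref{lem:shift} then gives the first inequality. At temperature $\eta+8b$ and with
$c=-2b$, every inequality is reversed. We obtain
$\E\Phi_{\eta+8b}(m+G)\le\E\Phi_{\eta+6b}(m+S)\le\E\Phi_\eta(m+S)$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Gamma and bilateral Gamma]
A centered Gamma variable of scale $\vartheta$ has the constant frontier
$\cstar\equiv\vartheta$ \cite[Example~7.2]{ChenWang2026}. For centered standard exponential
variables, Theorem~\ref{thm:max} thus reads
\[
  w_\xi(T)\le w(T)+\log|T|,\qquad T\subset[0,1]^n .
\]
By Theorem~\ref{thm:noloss} this is asymptotically attained whatever the ratio of the two
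terms, although the scalar Bernstein bound for this law is never equal to the Chernoff bound.
For a centered bilateral Gamma law, Remarks~\ref{rem:scope} and \ref{rem:hyp} show that
statement (b) of Theorem~\ref{thm:main} holds at $\eta=0$ exactly when $v\ge V$ and $c$ is at
least the larger of the two scales.
\end{example}

\begin{example}[Rare jumps]
Let $\xi$ be a standard normal variable plus an independent centered Poisson variable of
intensity $\lambda\in(0,1)$. Then $K(t)\le Vt^2/2+\lambda t^3e^t/6$ for $t\ge0$, so $(V,c)$ is
feasible once $\lambda e^{1/c}\le3c$. The choice $c=2/\log(1/\lambda)$ qualifies, and
\[
  w_\xi(T)\le\sqrt V\,w(T)+\frac{2\log|T|}{\log(1/\lambda)},\qquad T\subset[0,1]^n .
\]
The jumps have size one for every $\lambda$. An error term expressed through the jump size
alone is therefore too large by an unbounded factor.
\end{example}

\begin{example}[Nonnegative variables under Bernstein's condition]
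Let $\zeta\ge0$, not necessarily infinitely divisible, satisfy
$\E\zeta^k\le\frac12k!\,vc^{k-2}$ for all $k\ge2$. Let $\zeta^*$ be the sum of a Poisson
number, with mean one, of independent copies of $\zeta$. Then $(v,c)$ is feasible for
$\zeta^*-\E\zeta$. For convex $f$ the function $f-f(0)$ is superadditive on $[0,\infty)$, so
$\E f(\zeta)\le\E f(\zeta^*)$. Replacing one coordinate at a time, we see that statements (b)
and (c) of Theorem~\ref{thm:main}, and hence \eqref{eq:max} and \eqref{eq:tail}, hold for
$\xi=\zeta-\E\zeta$. For Bernoulli variables of mean $\lambda$ this gives
$w_\xi(T)\le\sqrt\lambda\,w(T)+\frac13\log|T|$.
\end{example}

\begin{example}[Directed polymers]\label{ex:polymer}
Let $\xi$ be centered Poisson of intensity $\lambda$. Then Corollary~\ref{cor:entropy} applies
at every $\beta>0$. To see this, note that $h=\lambda(\beta e^\beta-e^\beta+1)>K(\beta)$, and
define $c>0$ and $v$ by
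\[
  1-c\beta=\frac{K(\beta)}h,\qquad v=\frac{2K(\beta)^2}{\beta^2h}.
\]
With these values, \eqref{eq:poisson} and its derivative vanish at $\beta$. Its coefficients
change sign at most twice and are eventually positive. By Descartes' rule of signs for power
series, the zero at $\beta$ is exactly double and there is no other positive zero. So
\eqref{eq:poisson} is nonnegative for $t\ge0$, and $(v,c)$ is feasible.

Take as states the $k$-step paths of simple random walk on $\mathbb Z^d$, $d\ge3$, with
uniform weights. Let $a_i$ indicate the paths that visit the space--time site $i$. The limit
of $k^{-1}\E\log Z_\xi(\beta)$ exists and is at most $K(\beta)$, with equality exactly for
$\beta$ up to a critical value $\beta_c$ \cite[Chapter~2]{Comets2017}. Let $\beta_c^g$ be the
critical value for standard Gaussian disorder. If $0<\beta\le\beta_c$, then
\eqref{eq:entropy} forces the Gaussian limit at $\sqrt{2h}$ to equal its annealed value $h$.
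Hence
\[
  \lambda\bigl(\beta_ce^{\beta_c}-e^{\beta_c}+1\bigr)\le\tfrac12(\beta_c^g)^2
  \qquad\text{for every }\lambda>0 .
\]
The classical entropy criterion bounds each side separately by $\log(2d)$. The argument also
applies on a regular tree, where both sides equal the logarithm of the branching number
\cite[Chapter~4]{Comets2017}.
\end{example}

\section{Discussion}

For spectrally positive infinitely divisible laws, the feasible pairs are exactly the
constants in a Gaussian comparison valid for all systems. Two points follow.

First, the denominator $1-ct$ has a meaning. The map $t\mapsto t/(1-ct)$ is a translation of
temperature, and at zero temperature that translation becomes the entropy term $c\log|T|$. The
trade-off between proxy and pole is thus a trade-off between Gaussian width and entropy.

Second, the gap between the optimised Bernstein bound and the Chernoff bound disappears for
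maxima. In a product of index sets, one factor can carry the width and another the entropy, so
the extremal value is concave in the two constraints. Theorem~\ref{thm:noloss} identifies the
frontier as its dual description.

Several questions are left open. For laws with jumps of both signs,
Remark~\ref{rem:hyp} shows that both directional envelopes are necessary, and
Remark~\ref{rem:scope} gives a sufficient condition. We do not know whether the two envelopes
suffice in general. Of the four shifts in Section~\ref{sec:twosided}, only $b/3$ is shown to
be optimal. Finally, we have not determined whether a lower envelope for $K(-t)$ is equivalent
to the reverse quenched comparison with unchanged constants.

\end{document}
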